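# On the number of parameters of linearly parametrized multi-step prediction models

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Terzi, Fagiano, Farina and Scattolini [1] identify multi-step predictors by linear programming, and suggest that their regressor could be replaced by other linearly parametrized structures. This paper determines how much such a replacement can achieve.

Consider single-input, single-output plants with Hankel nuclear norm at most one, impulse response bounded by $e^{-t/T}$, and inputs bounded by one. We construct a fixed *nonlinear* regressor that attains worst-case error $\epsilon$ with $O(\epsilon^{-2}\ln^2(2T/\epsilon))$ parameters. If $\epsilon$ is small, the noise bound is at least $3\epsilon$ and $T\ge\epsilon^{-10}$, this number is optimal up to a constant factor among all regressors. Under the same conditions, every bank of linear filters needs $\Omega(\sqrt T)$ parameters, and the regressor of [1] needs $\Omega(T)$.

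Without prior bounds on gain and decay the advantage disappears. For a fixed horizon and $n^B$ parameters, with $B>2$ fixed, the best worst-case noise amplification over stable $n$-state plants is of order $\sqrt n$. The regressor of [1] attains this order.

## 2 Problem formulation

A plant is a real, stable, strictly proper, finite-order linear time invariant system with impulse response $g$. Its output $z$ and the measurement $y$ are
$$
z(k)=\sum_{t\ge1}g(t)u(k-t),\qquad y(k)=z(k)+d(k),\qquad k\in\mathbb Z .
$$

**Assumption 1** (Signals) The admissible signals are all those with $|u(k)|\le1$ and $|d(k)|\le\bar d$ for every $k$, where $\bar d>0$. $\square$

Fix a horizon $p\ge1$ and place the predicted sample at time $0$. The available data are then $y(-t)$ for $t\ge p$, and the past and planned inputs $u(-t)$ for $t\ge1$. A *regressor of dimension $m$* is any map $\varphi$ from these data to $\mathbb R^m$. It defines the models
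$$
\hat z(0)=\varphi^\top\theta,\qquad\theta\in\mathbb R^m. \tag{1}
$$
We say that $\varphi$ has *accuracy* $\epsilon$ on a class of plants if each plant in the class has a parameter $\theta$ with $|z(0)-\varphi^\top\theta|\le\epsilon$ for all admissible signals. Since $d(0)$ is free, this is a bound on the optimal error $\bar\epsilon_p^0$ of [1], taken over all admissible signals and with unrestricted parameters.

We compare three nested families of regressors.

1. The ARX regressor $\varphi^{o}$ of [1] consists of $y(-p),\dots,y(-p-o+1)$ and $u(-1),\dots,u(-p-o+1)$. Its dimension is $2o-1+p$.
2. A *linear regressor* has entries $\sum_{t\ge p}f(t)y(-t)+\sum_{t\ge1}h(t)u(-t)$ with $f,h\in\ell_1$. Laguerre, Kautz and spectral filters are examples.
3. A general regressor may be nonlinear or discontinuous, and may have infinite memory.

In all three cases (1) is linear in $\theta$, so the identification problems of [1] are linear programs (LPs) with at most $m+1$ variables.

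Let $\|g\|_*$ be the sum of the singular values of the Hankel matrix $(g(i+j+1))_{i,j\ge0}$. Sections 3.1–3.3 use the following prior information.

**Assumption 2** (Gain and decay) For a known integer $T\ge1$, the plant belongs to
$$
\mathcal G_T=\{g:\ \|g\|_*\le1,\ \ |g(t)|\le e^{-t/T}\ \ \forall t\ge1\}.\qquad\square
$$

The order is unrestricted, and every plant belongs to some $\mathcal G_T$ after scaling its output. Large $T$ corresponds to light damping or fast sampling. Decay bounds were added to the method of [1] in [2], and the Hankel nuclear norm is a standard measure of complexity in identification [3].

The closest earlier results concern linear regressors. Optimal bases have been studied through $n$-widths [4]. Spectral filtering needs only polylogarithmically many filters for positive semidefinite dynamics [5]. Its extension to complex poles uses autoregressive coefficients, which can amplify noise [6]. Rashidinejad, Jiao and Russell [7] show that the relevant width decays only polynomially once general second-order dynamics are allowed. A lower bound on the number of filters of past inputs and outputs is given in [8]. These lower bounds do not cover nonlinear regressors.

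**Problem 1** Under Assumptions 1–2, find the least dimension of a regressor with accuracy $\epsilon$. Determine what remains achievable when Assumption 2 is replaced by a bound on the number of states. $\square$

Below, $c,C,C_1$ denote positive absolute constants, and $\mathrm i$ is the imaginary unit.

## 3 Smallest model structures: a nonlinear regressor and its limits

We proceed in four steps.

1. Construct a regressor of small dimension.
2. Prove a matching lower bound for all regressors.
3. Show that linear regressors must be much larger.
4. Remove the prior information on gain and decay.

### 3.1 Construction of the regressor

A resonance with time constant $T$ can lie at about $T$ distinguishable frequencies. By Parseval's identity, however, a bounded input record has amplitude above $\epsilon$ at only $O(\epsilon^{-2})$ of them. A nonlinear regressor can exploit this through the following result of Kashin [9], in the form due to Garnaev and Gluskin [10]:

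> For every $N\ge1$ and $\delta\in(0,1]$ there is a real matrix $V$ with $N$ rows and at most $C\delta^{-2}\ln(2N)$ columns such that
> $$\min_\xi\|x-V\xi\|_\infty\le\delta\quad\text{whenever }\|x\|_2\le1. \tag{2}$$

Let $J\ge0$ be the least integer with $2^J\ge T\ln(2T/\epsilon)$. For $j=0,\dots,J$, put $N_j=2^{j+1}$ and choose $V_j$ as in (2), with $N=N_j$ and $\delta=\epsilon/(2C_1)$. The constant $C_1\ge1$ is fixed in (7) below. Writing $\operatorname{cas}=\cos+\sin$, take the Hartley transform of the last $N_j$ inputs:
$$
x_j(l)=\frac1{N_j}\sum_{s=0}^{N_j-1}u(-s-1)\operatorname{cas}\frac{2\pi ls}{N_j},\qquad l=0,\dots,N_j-1. \tag{3}
$$
The regressor is
$$
\varphi=(\xi_0,\dots,\xi_J),\qquad \xi_j\in\arg\min_\xi\|x_j-V_j\xi\|_\infty, \tag{4}
$$
with any fixed rule for breaking ties.

**Theorem 1** Let Assumption 1 hold and $\epsilon\in(0,1]$. The regressor (4) has accuracy $\epsilon$ on $\mathcal G_T$, and its dimension satisfies
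$$
m\le C\epsilon^{-2}\ln^2(2T/\epsilon).
$$
The parameter $\theta$ can be taken to be a fixed linear function of $g$. $\square$

*Proof.* See the appendix.

The regressor uses no measured outputs, so one parameter vector serves every horizon and every noise level.

### 3.2 Lower bound for a general regressor

The next result shows that the factor $\epsilon^{-2}$ and both logarithms are needed, even when the entire output history is available.

**Theorem 2** There is an absolute constant $\epsilon_0>0$ with the following property. Let Assumption 1 hold, with $0<\epsilon\le\epsilon_0$, $\bar d\ge3\epsilon$ and $T\ge\epsilon^{-10}$. For any $p$, every regressor with accuracy $\epsilon$ on the second-order plants in $\mathcal G_T$ has dimension
$$
m\ge c\,\epsilon^{-2}\ln^2T.\qquad\square
$$

*Proof.* See the appendix.

In this range, the answer to the first part of Problem 1 is therefore $\Theta(\epsilon^{-2}\ln^2T)$, and second-order plants are as hard as the whole class.

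The condition $\bar d\ge3\epsilon$ asks for a prediction more accurate than a single measurement. Some condition of this kind is necessary: for $p=1$, the four-dimensional regressor $\varphi^2$ has accuracy $3\bar d$ on all second-order plants.

**Remark 1** A plant with at most $n$ states and $\|g\|_1\le1$ has $\|g\|_*\le n$. If also $|g(t)|\le e^{-t/T}$, Theorem 1 applied to $g/n$ gives accuracy $\epsilon$ with $O(n^2\epsilon^{-2}\ln^2(2nT/\epsilon))$ parameters. The plants used to prove Theorem 2 have $\|g\|_1\le1$. For fixed $n\ge2$, the dependence on $\epsilon$ and $T$ is thus sharp under this normalization too, in the range of Theorem 2.

### 3.3 Lower bound for a linear regressor

**Theorem 3** Let Assumption 1 hold, with $0<\epsilon\le1/100$, $\bar d\ge3\epsilon$ and $T$ larger than an absolute constant. For any $p$, suppose that a regressor has accuracy $\epsilon$ on the second-order plants in $\mathcal G_T$. Then:

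1. if it is linear, $m\ge\sqrt T/200$;
2. if it is an ARX regressor, $m>T/50$. $\square$

*Proof.* See the appendix.

For fixed $\epsilon$, nonlinearity thus reduces the dimension from a power of $T$ to $\ln^2T$, although every plant in the class is linear.

### 3.4 Plants without prior bounds on gain and decay

We now drop Assumption 2. Let $A_n(\varphi)$ be the infimum of the numbers $K$ such that $\varphi$ has accuracy $K\bar d$ on all stable plants with at most $n$ states. This is the worst-case noise amplification of the model structure.

**Theorem 4** Let Assumption 1 hold.

1. For every regressor $\varphi$ of dimension $m$, every $\eta\in(0,1]$ and every $o\ge10^5p(m+1)^3n^5\eta^{-2}$,
$$
A_{4n}(\varphi)\ge\frac{A_n(\varphi^o)-\eta}{1+\eta}. \tag{5}
$$
2. For $o=p\lceil32n^2\ln(2n)\rceil$, one has $A_n(\varphi^o)\le2\sqrt n$.
3. Fix $p$ and $B>2$. For all sufficiently large $n$,
$$
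\frac cB\sqrt n\ \le\ \inf_{\dim\varphi\le n^B}A_n(\varphi)\ \le\ 2\sqrt n .\qquad\square
$$

*Proof.* See the appendix.

By (5), whatever a regressor guarantees for $4n$ states is nearly matched for $n$ states by an ARX regressor of polynomially larger dimension. The exponential saving of Sections 3.1–3.3 therefore depends on prior information.

### 3.5 Learning algorithm, limitations and extensions

The regressor (4) enters the procedure of [1] as follows.

1. Choose $T$ and $\epsilon$, and fix the matrices $V_j$. They do not depend on the plant or on the data.
2. For each input record, compute (3) and solve the $J+1$ LPs in (4).
3. Use the resulting vectors in place of the ARX regressors in the LPs of [1].

The saving is in the number of identified parameters. Evaluating (4) still requires $O(T\ln(2T/\epsilon))$ stored inputs and LPs with a comparable number of constraints. We make no claim about the amount of data needed to approach the optimal bound, and the constants have not been optimized. The range $T<\epsilon^{-10}$ in Theorem 2 and the exact power of $T$ in the first part of Theorem 3 are left open.

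## 4 Conclusions

Under bounds on gain and decay, a model can be linear in its parameters and have a dimension only polylogarithmic in the memory of the plant. For small errors at most one third of the noise bound, and $T\ge\epsilon^{-10}$, the least dimension is $\Theta(\epsilon^{-2}\ln^2T)$, while linear regressors need a power of $T$. Without these prior bounds, and at a fixed horizon, every structure with polynomially many parameters amplifies bounded noise by a factor of order at least $\sqrt n$ on some stable $n$-state plant.

## Appendix

### Proof of Theorem 1

Let $W_0(s)=1$ for $s\in\{0,1\}$ and $W_0(s)=0$ otherwise. For $j\ge1$, let $W_j$ be the tent function that equals $1$ at $2^j$ and vanishes outside $(2^{j-1},2^{j+1})$. These functions sum to one on the nonnegative integers. Put
$$
G_j(w)=\sum_{s\ge0}W_j(s)g(s+1)w^s,
$$
a polynomial of degree less than $N_j$. Peller's characterization of nuclear Hankel operators [11, Chapter 6, Section 1] gives
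$$
\sum_{j\ge0}2^j\|G_j\|_{L^1}\le C\|g\|_*, \tag{6}
$$
where $L^1$ refers to normalized measure on the unit circle.

Define
$$
b_j(l)=\sum_sW_j(s)g(s+1)\operatorname{cas}\frac{2\pi ls}{N_j},\qquad l=0,\dots,N_j-1,
$$
so that $|b_j(l)|\le\sqrt2\,|G_j(e^{2\pi\mathrm il/N_j})|$. Bound each sample of $|G_j|$ by its mean plus its variation on the adjacent arc. Bernstein's inequality $\|G_j'\|_{L^1}\le N_j\|G_j\|_{L^1}$ then yields
$$
\sum_l|G_j(e^{2\pi\mathrm il/N_j})|\le N_j\|G_j\|_{L^1}+2\pi\|G_j'\|_{L^1}\le(1+2\pi)N_j\|G_j\|_{L^1}.
$$
By (6), there is an absolute constant $C_1\ge1$ such that
$$
\sum_j\|b_j\|_1\le C_1\qquad\text{for all }g\in\mathcal G_T. \tag{7}
$$

The matrix $N_j^{-1/2}(\operatorname{cas}(2\pi ls/N_j))_{l,s}$ is orthogonal. Hence $\|x_j\|_2\le1$ and
$$
b_j^\top x_j=\sum_sW_j(s)g(s+1)u(-s-1).
$$
The sum $\sum_{j\le J}W_j(s)$ lies in $[0,1]$ and equals one for $s\le2^J$. Therefore
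$$
\Big|z(0)-\sum_{j\le J}b_j^\top x_j\Big|\le\sum_{t>2^J}e^{-t/T}\le Te^{-2^J/T}\le\frac\epsilon2 .
$$
Choose $\theta=(V_0^\top b_0,\dots,V_J^\top b_J)$, which is linear in $g$. By (2) and (7),
$$
\Big|\sum_{j\le J}b_j^\top x_j-\varphi^\top\theta\Big|\le\sum_{j\le J}\|b_j\|_1\|x_j-V_j\xi_j\|_\infty\le\frac\epsilon2 .
$$
Finally, $m\le C\epsilon^{-2}\sum_{j\le J}(j+2)$ and $J+2=O(\ln(2T/\epsilon))$. $\square$

### Proof of Theorem 2

We construct many inputs that excite prescribed sets of resonances while keeping all outputs below the noise bound. A packing argument, in the style of the Gelfand width bound of [12], then bounds $m$.

Set
$$
N=\lfloor T^{1/4}\rfloor,\quad P=7N^3,\quad a=\tfrac52\epsilon,\quad k=\lfloor(10\epsilon)^{-2}\rfloor,\quad Q=\lfloor N/k\rfloor .
$$
Taking $\epsilon_0$ small makes $T$ as large as needed. Since $k\le T^{1/5}/100$, we have $Q\ge T^{1/20}$.

*Step 1: bounded inputs with prescribed Fourier coefficients.* This step is the classical duality argument for $\Lambda(4)$ sets [13]. For $l=1,\dots,N$, let $n_l=l+2Nl^2$ and $\omega_l=2\pi n_l/P$. The sum $n_l+n_{l'}$ lies in $(0,P)$. It determines $l+l'$ by reduction modulo $2N$, then $l^2+l'^2$, and hence the pair $\{l,l'\}$.

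Write $\mathbb E$ for the average over one period $P$. For $\gamma\in\mathbb C^N$ and $f(t)=\operatorname{Re}\sum_l\gamma_le^{\mathrm i\omega_lt}$, it follows that
$$
\mathbb Ef^2=\tfrac12\|\gamma\|_2^2,\qquad\mathbb Ef^4\le2\|\gamma\|_2^4 .
$$
Hölder's inequality $\mathbb Ef^2\le(\mathbb E|f|)^{2/3}(\mathbb Ef^4)^{1/3}$ gives $\mathbb E|f|\ge\|\gamma\|_2/4$.

If $x\in\mathbb R^N$ and $\|x\|_2\le1/4$, the functional $f\mapsto\operatorname{Re}\sum_l\gamma_lx_l$ therefore has norm at most one with respect to $\mathbb E|f|$. By the Hahn–Banach theorem, there is a real $P$-periodic sequence $v$ with
$$
|v(t)|\le1,\qquad\mathbb E\big[v(t)e^{\mathrm i\omega_lt}\big]=x_l,\quad l=1,\dots,N. \tag{8}
$$

*Step 2: plants and inputs.* Put $t_j=4096^jP\lceil1/\epsilon\rceil$, and let $J$ now be the largest integer with $t_J\le T$. Since $t_0\le14T^{0.85}$, we have $J\ge c\ln T$. For $j=1,\dots,J$, define $I_j=(t_{j-1},t_j]$, $\tau_j=64t_{j-1}$ and
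$$
g_{jl}(t)=w_j(t)\cos(\omega_lt),\qquad w_j(t)=\tau_j^{-1}e^{-t/\tau_j}.
$$
The Hankel matrix of $w_j(t)e^{\pm\mathrm i\omega_lt}$ has rank one and norm $1/(2\tau_j\sinh(1/\tau_j))\le1/2$. Thus each $g_{jl}$ is a second-order plant in $\mathcal G_T$. As $\tau_j\ge128$,
$$
\sum_{t\ge1}w_j(t)\le1,\qquad\sum_{t\in I_j}w_j(t)\ge e^{-1/64-1/\tau_j}-e^{-64}\ge\frac{39}{40}. \tag{9}
$$

Fix $k$ disjoint groups of $Q$ frequencies. A *pattern* is an array $x=(x_{jl})\in\{0,a\}^{J\times N}$ that has, for each $j$, exactly one nonzero entry in each group and no others. Each row has Euclidean norm $a\sqrt k\le1/4$, so (8) supplies a sequence $v_j$ for row $j$. The input associated with $x$ is $u(-t)=v_j(t)$ for $t\in I_j$, and zero at all other times.

*Step 3: the outputs.* Let $X_l(t)=x_{jl}$ for $t\in I_j$, and $X_l(t)=0$ outside these intervals. The sequence $e^{\mathrm i\omega_lt}u(-t)-X_l(t)$ has modulus at most $2$, and sums to zero on each block $(bP,(b+1)P]$. Its sum over any interval is therefore at most $4P$ in modulus.

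Summation by parts shows that the output $z_{jl}$ of $g_{jl}$ satisfies, for all $r\ge0$,
$$
\Big|z_{jl}(-r)-\cos(\omega_lr)\sum_{t\ge1}w_j(t)X_l(t+r)\Big|\le\frac{4P}{\tau_j}\le\frac\epsilon{16}.
$$
Using (9) and $0\le X_l\le a$, we obtain
$$
|z_{jl}(-r)|<3\epsilon\le\bar d,\qquad|z_{jl}(0)-x_{jl}|\le\frac a{40}+\frac\epsilon{16}=\frac\epsilon8 .
$$
For every one of these plants, the noise can thus make all past measurements zero. Let $\varphi_x$ be the value of the regressor on this common record, and let $\theta_{jl}$ be a parameter with error at most $\epsilon$ for $g_{jl}$. Then
$$
|\varphi_x^\top\theta_{jl}-x_{jl}|\le\tfrac98\epsilon\qquad\text{for all }x,j,l. \tag{10}
$$

*Step 4: packing.* Patterns correspond to words of length $D=Jk$ over $Q$ symbols. At most $2^DQ^{19D/20}$ words agree with a given word in more than $D/20$ positions. Greedy selection gives a family $\mathcal X$ of at least $(Q^{1/20}/2)^D$ patterns whose supports pairwise share at most $D/20$ entries.

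Let $\bar\theta_x$ be the average of the $\theta_{jl}$ over the support of $x$. Consider on $\mathbb R^m$ the seminorm $\|\theta\|=\max_{x\in\mathcal X}|\varphi_x^\top\theta|$. By (10), $\|\bar\theta_x\|\le4\epsilon$, and for distinct $x,x'\in\mathcal X$,
$$
\varphi_x^\top\bar\theta_x\ge a-\tfrac98\epsilon=\tfrac{11}8\epsilon,\qquad
\varphi_x^\top\bar\theta_{x'}\le\tfrac a{20}+\tfrac98\epsilon=\tfrac{10}8\epsilon .
$$
Pass to the quotient by the kernel of the seminorm, which has dimension at most $m$. There, the open balls of radius $\epsilon/16$ around the $\bar\theta_x$ are disjoint and lie in a ball of radius $65\epsilon/16$. Comparing volumes gives $|\mathcal X|\le65^m$. Hence
$$
m\ln65\ge Jk\Big(\frac{\ln Q}{20}-\ln2\Big)\ge c\,\epsilon^{-2}\ln^2T.\qquad\square
$$

### Proof of Theorem 3

Take $T$ distinct frequencies $\omega_l\in[\pi/4,3\pi/4]$ that are multiples of $2\pi/(4T)$, and set $g_l(t)=T^{-1}e^{-t/T}\cos(\omega_lt)$. As above, $g_l\in\mathcal G_T$ and $\|g_l\|_1\le1$.

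Let $f_l$ and $h_l$ be the output and input filters of a model with error at most $\epsilon$ for $g_l$. Its worst-case error is
$$
\|g_l-f_l*g_l-h_l\|_1+\bar d\,\|f_l\|_1\le\epsilon .
$$
In particular, $\|f_l\|_1\le1/3$ and $\|h_l\|_1\le2$.

Uniformly in $l$, we have $\sum_tg_l(t)\cos(\omega_lt)=1/2+O(1/T)$. For any set $S$ of at most $T/50$ lags and $T$ large, it follows that
$$
\sum_{t\le4T,\ t\notin S}h_l(t)\cos(\omega_lt)\ge\frac12-O(1/T)-e^{-4}-\frac1{50}-\frac13-\epsilon\ge\frac1{10}. \tag{11}
$$

*Proof of claim 1).* The $h_l$ lie in a subspace of $\ell_1$ of dimension at most $m$. By Auerbach's lemma, it has a basis $(e_i)$ of unit vectors whose coordinate functionals have norm one. With $\pi_t=\sum_i|e_i(t)|$, we get $\sum_t\pi_t\le m$ and $|h_l(t)|\le2\pi_t$. The set $S=\{t:\pi_t>50m/T\}$ has at most $T/50$ elements.

We finish with a spectral argument of the kind used for matrix rigidity with bounded entries [14]. Let $H$ be the $T\times4T$ matrix $(h_l(t))$ with the columns in $S$ set to zero. It has rank at most $m$, and
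$$
\|H\|_F^2\le T\cdot\frac{100m}T\cdot2=200m .
$$
The $T\times4T$ matrix $U=(\cos\omega_lt)$ has orthogonal rows and operator norm $\sqrt{2T}$. Summing (11) over $l$,
$$
\frac T{10}\le\operatorname{tr}(HU^\top)\le\sqrt m\,\|H\|_F\sqrt{2T}\le20m\sqrt T .
$$

*Proof of claim 2).* For an ARX regressor, all $h_l$ are supported on $S=\{1,\dots,o+p-1\}$, which has at most $m$ elements. If $m\le T/50$, this contradicts (11). $\square$

### Proof of Theorem 4

Let $\mathcal E_n$ be the set of impulse responses of stable plants with at most $n$ states. Equivalently, $s\in\mathcal E_n$ satisfies, for $t>n$, a real recurrence of order $n$ with all characteristic roots in the open unit disk. We first show that
$$
A_n(\varphi^o)=\kappa:=\sup\{|s(o+p)|:\ s\in\mathcal E_n,\ |s(t)|\le1\text{ for }1\le t\le o\}. \tag{12}
$$

For such an $s$, apply a unit impulse at time $-(o+p)$ to the plant $\bar ds$. The noise can make $\varphi^o$ vanish, while $z(0)=\bar ds(o+p)$. Thus $A_n(\varphi^o)\ge\kappa$.

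Conversely, let $\kappa<\infty$ and $g\in\mathcal E_n$. By the Hahn–Banach theorem, there is a filter $f$ supported on $\{p,\dots,p+o-1\}$, with $\|f\|_1\le\kappa$, such that $s(o+p)=\sum_tf(t)s(o+p-t)$ for every solution $s$ of the recurrence of $g$. Applying this to the shifts of $g$ shows that $h=g-f*g$ vanishes at all lags $t\ge o+p$. The ARX model $(f,h)$ has error at most $\kappa\bar d$, which proves (12).

*Proof of claim 1).* Put $t_f=o+p$. Take $s\in\mathcal E_n$ with $|s(t)|\le1$ for $t\le o$ and $s(t_f)=K>\eta$. By (12), it suffices to prove $A_{4n}(\varphi)\ge(K-\eta)/(1+\eta)$. Set
$$
M=m+1,\qquad L=\lceil4096M^2n^3\eta^{-2}\rceil,\qquad\ell=2npL .
$$
The assumption on $o$ gives $12Mn\ell\le o$. The sequence $r(t)=t\,s(t)/t_f$ belongs to $\mathcal E_{2n}$. Denote its characteristic roots by $\lambda_1,\dots,\lambda_{2n}$.

We need a causal filter of small $\ell_2$ norm that reproduces $r$; such filters are studied in [15]. By a lemma of Halász [16], sharpened in [17], there is a polynomial $P_L$ of degree at most $L$ with $P_L(0)=1$, $P_L(1)=0$ and $|P_L|\le e^{2/L}$ on the closed unit disk. Taking real parts of its coefficients preserves these properties. Define real numbers $q_k$ by
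$$
\prod_{i=1}^{2n}P_L(\lambda_i^pw^p)=1-\sum_{k=p}^{\ell}q_kw^k .
$$
At most $2nL$ of them are nonzero. The $i$-th factor is $1-\lambda_iw$ times a polynomial of degree at most $pL-1$. This divisibility, Parseval's identity and the Cauchy–Schwarz inequality give
$$
r(t)=\sum_kq_kr(t-k)\ \ (t>\ell),\qquad\|q\|_2^2\le e^{8n/L}-1\le\frac{16n}L,\qquad\|q\|_1\le6n. \tag{13}
$$

Next define
$$
X(\nu)=\max_{\ell<t\le t_f}\Big|\sum_kq_kr(t-k)e^{\mathrm i\nu k}\Big|.
$$
For these $t$, the vectors $(r(t-k))_{k=p}^\ell$ have entries in $[-1,1]$ and span a space of dimension at most $2n$. Choose among them a basis of maximal volume. By Cramer's rule, each of the vectors is a combination of this basis with coefficients in $[-1,1]$. Applying Parseval's identity to each basis vector shows that the mean of $X$ over $[0,2\pi]$ is at most $2n\|q\|_2\le\eta/(8M)$.

Draw $2M$ independent uniform frequencies $\omega_i$. For each $i$, the quantity
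$$
\sum_{j\ne i}X(\omega_j-\omega_i)+\sum_jX(\omega_j+\omega_i) \tag{14}
$$
has expectation at most $\eta/2$. For some draw, it is therefore at most $\eta$ for at least $M$ indices. Keep $M$ such indices and discard the others, which can only decrease (14).

For $\sigma\in\{-1,1\}^M$, consider the plants and the input
$$
g_i(t)=r(t)\cos(\omega_i(t-t_f))\in\mathcal E_{4n},\qquad u_\sigma(k)=2q_k\sum_{j=1}^M\sigma_j\cos(\omega_jk),
$$
where $u_\sigma$ vanishes outside $[p,\ell]$. Note that $\|u_\sigma\|_1\le12Mn$. Let $z_i$ be the output of $g_i$.

For $t\le\ell$, the factor $t/t_f$ in $r$ gives $|z_i(t)|\le12Mn\ell/t_f\le1$. For $\ell<t\le t_f$, expand the products of cosines. By (13), the difference-frequency term with $j=i$ equals $\sigma_ig_i(t)$. The remaining terms are bounded in total by (14). Consequently,
$$
|z_i(t)|\le1+\eta\quad(t\le t_f-p),\qquad\sigma_iz_i(t_f)\ge K-\eta .
$$

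Divide the inputs by $12Mn$, multiply the plants by $12Mn\bar d/(1+\eta)$, and shift $t_f$ to time $0$. For each $\sigma$, the input is now admissible, and zero measurements are consistent with all $M$ plants. Let $\varphi_\sigma$ be the regressor on this record.

Suppose that each plant had a parameter $\theta_i$ with error less than $\bar d(K-\eta)/(1+\eta)$. Then $\sigma_i\varphi_\sigma^\top\theta_i>0$ for all $i$ and $\sigma$. Since $M>m$, there is a nontrivial relation $\sum_i\alpha_i\theta_i=0$. Choosing $\sigma$ with $\sigma_i\alpha_i=|\alpha_i|$ gives $\sum_i\alpha_i\varphi_\sigma^\top\theta_i>0$, a contradiction.

*Proof of claim 2).* If $s\in\mathcal E_n$, then $t\mapsto s(pt)$ also belongs to $\mathcal E_n$. By (12), we may thus assume $p=1$ and $o=\lceil32n^2\ln(2n)\rceil$. We use a weighted form of the determinant growth argument familiar from online regression; see, e.g., [18].

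Let $\chi(\zeta)$ be the characteristic polynomial of the recurrence of $s$, and let $v_k\in\mathbb R^n$ be the coefficient vector of $\zeta^k$ modulo $\chi$. Every solution $\tilde s$ of the recurrence satisfies
$$
\tilde s(k+1)=v_k^\top(\tilde s(1),\dots,\tilde s(n))^\top .
$$
Newton interpolation at the roots of $\chi$ gives $\|v_k\|_1\le\sum_{j<n}\binom kj2^j\le(2k+1)^{n-1}$.

Put $\beta=1+1/n$ and $Z_L=\sum_{k=0}^{L-1}\beta^kv_kv_k^\top$. Then $\det Z_n\ge1$ and
$$
\det Z_o\le(\operatorname{tr}Z_o)^n\le e^o(2o)^{2n^2}.
$$
Since $\ln(2o)\le7\ln(2n)$ and $n\le o/22$, some $L\in\{n,\dots,o-1\}$ satisfies
$$
1+\beta^Lv_L^\top Z_L^{-1}v_L=\frac{\det Z_{L+1}}{\det Z_L}\le\exp\frac{o+2n^2\ln(2o)}{o-n}\le e^{1.51}<5 .
$$
By the Cauchy–Schwarz inequality,
$$
\tilde s(L+1)^2\le4\beta^{-L}\sum_{k<L}\beta^k\tilde s(k+1)^2\le4n\max_{t\le L}\tilde s(t)^2 .
$$
Taking $\tilde s(t)=s(t+o-L)$ proves the claim.

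*Proof of claim 3).* The upper bound follows from claim 2), because $B>2$. For the lower bound we use Andersson's construction [19, Lemma 1], which rests on a character sum estimate of Katz. For every prime power $q$ and integer $b\ge2$, it provides unimodular numbers $\zeta_1,\dots,\zeta_q$ with
$$
\Big|\sum_i\zeta_i^\nu\Big|\le(b-1)\sqrt q,\qquad1\le\nu\le q^b-2 .
$$

Let $q$ be a power of two in $(n/16,n/8]$, and put $b=\lceil3B\rceil+6$ and $o=10^5p(m+1)^3(2q)^5$. For $m\le n^B$ and $n$ large, we have $o+p-1\le q^b-2$. For $0<\rho<1$, the sequence
$$
s(t)=\frac{\rho^t}{(b-1)\sqrt q}\operatorname{Re}\sum_i\zeta_i^{\,o+p-t}
$$
belongs to $\mathcal E_{2q}$ and is bounded by one for $1\le t\le o$. Letting $\rho\to1$ in (12) gives $A_{2q}(\varphi^o)\ge\sqrt q/(b-1)$. Claim 1) with $\eta=1$ now yields, for $n$ large,
$$
A_n(\varphi)\ge A_{8q}(\varphi)\ge\frac12\Big(\frac{\sqrt q}{b-1}-1\Big)\ge\frac cB\sqrt n .\qquad\square
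$$
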